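\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\g}{\gamma}

\title{An Elementary Convergence Proof for a Perturbed Off-Policy Temporal Difference Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In off-policy prediction, one policy is evaluated from a trajectory generated by another. Temporal Difference (TD) learning with linear features can diverge on this problem. Diddigi, Kamanchi and Bhatnagar showed that a large enough penalty on the update makes the mean update matrix positive definite, and hence makes the iterates converge. Their proof locates eigenvalues by Gershgorin's theorem and then appeals to a general stochastic approximation theorem. In this work, we give a short proof that needs neither. Positive definiteness follows from one application of the Cauchy--Schwarz inequality, which also lowers the required penalty to a sharp threshold. Almost sure convergence follows from one variance bound and a scalar recursion, without martingales or differential equations.
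\end{abstract}

\section{Introduction}
A basic task in Reinforcement Learning (RL) is to estimate the discounted reward that a target policy collects. With linear features, Temporal Difference (TD) learning \cite{sutton88} converges if the data come from the target policy \cite{tvr}. It may diverge if they come from a different behavior policy \cite{baird}. Diddigi, Kamanchi and Bhatnagar \cite{dkb} restore convergence by giving the value of the current state the weight $1+\eta$ in the temporal difference. Their main theorem \cite[Theorem 2]{dkb} states that the matrix governing the mean update is positive definite once $\eta$ reaches an explicit threshold. They deduce convergence from the stochastic approximation theorem of \cite{bmp}, in the form given in \cite[Theorem 2]{tvr}. We prove both the main theorem and this consequence from first principles.

We first review earlier work on positive definiteness. In \cite{dkb}, following \cite{sutton88,etd}, the matrix is symmetrized and diagonalized, and its eigenvalues are bounded through row and column sums. In \cite[Lemma 1]{ogb}, the same diagonal dominance method yields a better threshold, stated in terms of the discount factor. Our route is instead an off-policy form of the weighted-norm estimate in \cite[Lemma 1]{tvr}. Related estimates with a distribution mismatch appear in \cite{htm,gb}, and we claim no novelty for the inequality itself. The observation is that it gives the whole theorem at once.

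Most of the work lies in passing from positive definiteness to convergence. In \cite{bmp,lcz}, this is done by the ordinary differential equation method. In \cite[Proposition 4.8]{ndp}, the iterations are grouped into blocks of nearly equal total step-size, over which the noise averages out. That proof is the closest to ours, and we borrow its block decomposition. In \cite{qxlz}, shrinking blocks are combined with an almost-supermartingale theorem, an approach that is formally verified in \cite{zhang}. In \cite{lxz}, an almost-supermartingale is built by correcting a Lyapunov function with a solution of the Poisson equation. We also use the classical idea of treating the noise first and then arguing along a fixed sample path; see \cite{kc,ks} and, for TD learning, \cite{tadic}. These works address questions that we do not, such as rates, nonlinear updates or infinite state spaces.

Our simplification is that probability enters only once, to show that the \emph{total} noise in a block tends to zero. The mean squares of these totals are summable, so no maximal inequality or martingale theorem is needed. We never take an expectation of an iterate, and we need no separate proof that the iterates are bounded. In summary:
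\begin{itemize}
\item We prove the main theorem of \cite{dkb} by a single inequality, with no use of eigenvalues.
\item We give a complete elementary proof of almost sure convergence. The step-sizes need not be monotone.
\item We show that the resulting threshold on $\eta$ is the best possible in terms of the quantities used in \cite{dkb}.
\end{itemize}
Sections II and III fix the notation and recall the algorithm. Section IV contains the proofs. Section V discusses the assumptions, Section VI gives two examples, and Section VII concludes.

\section{Background and Preliminaries}
Let $(S,U,p,r,\g)$ be a Markov Decision Process (MDP) with finite state space $S$, finite action space $U$, transition probabilities $p(j|i,a)$, rewards $r(i,a)$ and discount factor $0<\g<1$. In state $i$, the target and behavior policies choose action $a$ with probabilities $\pi(i,a)$ and $\mu(i,a)$ respectively. The target policy has transition matrix $P=[p_{ij}]$ and reward vector $r_\pi$, where
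\begin{align*}
p_{ij}=\sum_a\pi(i,a)p(j|i,a),\quad r_\pi(i)=\sum_a\pi(i,a)r(i,a).
\end{align*}
We write $d$ for the stationary distribution of the states under $\mu$, and set $D=\operatorname{diag}(d_i)$. The value of state $i$ is approximated by $\phi(i)^T\theta$, and $\Phi$ is the matrix with rows $\phi(i)^T$. The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm.

\begin{definition}
A real square matrix $M$, symmetric or not, is called positive definite when $y^TMy>0$ for every $y\neq0$.
\end{definition}

The analysis concerns the matrix and the constant
\begin{align}\label{Mk}
M=D\big((1+\eta)I-\g P\big),\quad
\kappa=\max_j\frac{\sum_i d_ip_{ij}}{d_j}.
\end{align}
The main theorem of \cite{dkb} says that $M$ is positive definite if\footnote{The column sum in \eqref{Mk} is written $d^Tp(j|.)$ in the proof of \cite[Theorem 2]{dkb}. The statement there has the two arguments of $p$ interchanged. Section VI confirms that the column sum is the correct reading.}
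\begin{align}\label{old}
\eta\geq\max(\g\kappa-1,\,0).
\end{align}

\section{The Perturbed Algorithm}
Let $(s_n,a_n)_{n\geq0}$ be a trajectory generated by $\mu$ from any initial state, and let $\rho_n=\pi(s_n,a_n)/\mu(s_n,a_n)$. Given a penalty $\eta\geq0$, step-sizes $\alpha_n$ and any $\theta_0$, the algorithm of \cite{dkb} computes
\begin{align*}
\delta_n&=r(s_n,a_n)+\g\phi(s_{n+1})^T\theta_n-(1+\eta)\phi(s_n)^T\theta_n,\\
\theta_{n+1}&=\theta_n+\alpha_n\rho_n\delta_n\phi(s_n).
\end{align*}
Equivalently, $\theta_{n+1}=\theta_n+\alpha_n(b_n-A_n\theta_n)$ with
\begin{align*}
A_n&=\rho_n\phi(s_n)\big((1+\eta)\phi(s_n)-\g\phi(s_{n+1})\big)^T,\\
b_n&=\rho_n r(s_n,a_n)\phi(s_n).
\end{align*}
Both $A_n$ and $b_n$ are fixed functions of $X_n=(s_n,a_n,s_{n+1})$. This is a Markov chain on the finite set of triples $(i,a,j)$ with $\mu(i,a)p(j|i,a)>0$. We denote the stationary means of $A_n$ and $b_n$ by $A$ and $b$.

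\section{Convergence Analysis}
Convergence is proved under the following assumptions.
\begin{enumerate}
\item[A1)] The state chain under $\mu$ is irreducible, and $\mu(i,a)>0$ whenever $\pi(i,a)>0$.
\item[A2)] The step-sizes are deterministic and nonnegative, with $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$.
\item[A3)] If $f(X_n)$ is any entry of $A_n-A$ or of $b_n-b$, then $\sum_{l\geq0}|\E[f(X_l)\mid X_0=x]|<\infty$ for every $x$.
\item[A4)] The columns of $\Phi$ are linearly independent.
\end{enumerate}
These are the stated or implicit conditions of \cite{dkb}. Irreducibility means that $d$ is unique and positive, and the rest of A1 is needed for importance sampling. A3 is condition 5 of \cite[Theorem 1]{dkb} for a finite chain. A4 is necessary for $A$ to be positive definite. Section V shows that A3 holds for all aperiodic chains and that convergence survives without A4.

We start by relating $A$ to $M$.

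\begin{lemma}\label{means}
Under A1, $A=\Phi^TM\Phi$ and $b=\Phi^TDr_\pi$.
\end{lemma}
\begin{proof}
The stationary probability of $(i,a,j)$ is $d_i\mu(i,a)p(j|i,a)$. Multiplying by the importance ratio turns it into $d_i\pi(i,a)p(j|i,a)$. Hence
\begin{align*}
A=\sum_{i,j}d_ip_{ij}\,\phi(i)\big((1+\eta)\phi(i)-\g\phi(j)\big)^T=\Phi^TM\Phi,
\end{align*}
and likewise $b=\sum_i d_ir_\pi(i)\phi(i)=\Phi^TDr_\pi$.
\end{proof}

The main theorem is a statement about matrices alone.

\begin{theorem}\label{main}
Let $D=\operatorname{diag}(d_i)$ with all $d_i>0$, let $P$ be any Markov matrix, let $0<\g<1$, and define $M$ and $\kappa$ by \eqref{Mk}. Then $M$ is positive definite whenever
\begin{align}\label{new}
1+\eta>\g\sqrt{\kappa}.
\end{align}
Every $\eta$ that satisfies \eqref{old} also satisfies \eqref{new}.
\end{theorem}
\begin{proof}
The weights $d_ip_{ij}$ sum to $d_i$ over $j$, and to at most $\kappa d_j$ over $i$. The Cauchy--Schwarz inequality therefore gives
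\begin{align*}
y^TDPy&\leq\Big(\sum_{i,j}d_ip_{ij}y_i^2\Big)^{1/2}\Big(\sum_{i,j}d_ip_{ij}y_j^2\Big)^{1/2}\\
&\leq\sqrt{\kappa}\;y^TDy.
\end{align*}
So \eqref{new} yields $y^TMy\geq(1+\eta-\g\sqrt\kappa)\,y^TDy>0$ for $y\neq0$. Under \eqref{old} we have $1+\eta\geq\g\kappa>0$ and $1+\eta>\g$. Multiplying these gives $(1+\eta)^2>\g^2\kappa$, which is \eqref{new}.
\end{proof}

At this point \cite{dkb} invokes the general theorem of \cite{bmp,tvr}. We argue directly, with the next lemma as our only probabilistic estimate.

\begin{lemma}\label{noise}
Assume A1--A3. Let $J_0,J_1,\ldots$ be disjoint, finite, deterministic intervals of time. Then almost surely, as $k\to\infty$,
\begin{align*}
\sum_{n\in J_k}\alpha_n(A_n-A)\to0,\qquad \sum_{n\in J_k}\alpha_n(b_n-b)\to0.
\end{align*}
\end{lemma}
\begin{proof}
Take $f$ as in A3 and put $Z_k=\sum_{n\in J_k}\alpha_nf(X_n)$. The numbers $c_l=\max_x|\E[f(X_l)\mid X_0=x]|$ are summable, since $x$ ranges over a finite set. Conditioning on the state at the earlier time shows that $|\E[f(X_m)f(X_n)]|\leq c_0c_{|m-n|}$. Using $\alpha_m\alpha_n\leq(\alpha_m^2+\alpha_n^2)/2$, we obtain
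\begin{align}\label{var}
\E[Z_k^2]\leq c_0\sum_{m,n\in J_k}\alpha_n^2\,c_{|m-n|}\leq C\sum_{n\in J_k}\alpha_n^2,
\end{align}
where $C=2c_0\sum_lc_l$. By A2, $\sum_kZ_k^2$ has finite expectation. It is thus almost surely finite, and then $Z_k\to0$.
\end{proof}

\begin{theorem}\label{conv}
Assume A1--A4, and let $\eta$ satisfy \eqref{old} or, more generally, \eqref{new}. Then $A$ is positive definite and $\theta_n\to\theta^*=A^{-1}b$ almost surely.
\end{theorem}
\begin{proof}
By Lemma \ref{means}, Theorem \ref{main} and A4, $A$ is positive definite. So it is invertible, and $x^TAx\geq\lambda\|x\|^2$ for some $\lambda>0$ and all $x$. The error $e_n=\theta_n-\theta^*$ satisfies
\begin{align}\label{err}
e_{n+1}=e_n+\alpha_n(w_n-A_ne_n),
\end{align}
where $w_n=(b_n-b)-(A_n-A)\theta^*$. Let $L\geq1$ bound the finitely many possible values of $\|A_n\|$ and $\|w_n\|$. Then $\lambda\leq\|A\|\leq L$.

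Fix $0<h\leq\lambda/(22L^2)$, so that $\lambda h\leq Lh\leq1/22$. Choose $n_0$ with $\alpha_n\leq h$ for all $n\geq n_0$. From $n_0$ on, cut time into consecutive blocks $J_k=[n_k,n_{k+1})$, closing each block as soon as its step-sizes add up to at least $h$. By A2 every block is finite, and its total step-size lies in $[h,2h]$. By Lemma \ref{noise}, almost surely, all large $k$ satisfy
\begin{align}\label{small}
\Big\|\sum_{n\in J_k}\alpha_nw_n\Big\|\leq h^2,\quad
\Big\|\sum_{n\in J_k}\alpha_n(A_n-A)\Big\|\leq h^2.
\end{align}
Fix such a sample path and such a $k$. Write $e=e_{n_k}$ and $\tau=\sum_{n\in J_k}\alpha_n$.

We first bound the movement $\Delta=\max_{n\in J_k}\|e_n-e\|$ within the block. By \eqref{err}, $\Delta\leq2hL(1+\|e\|+\Delta)$. Since $2hL\leq1/2$, this gives
\begin{align}\label{move}
\Delta\leq4hL(1+\|e\|).
\end{align}

Next we sum \eqref{err} over the block:
\begin{align*}
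e_{n_{k+1}}=(I-\tau A)e&+\sum_{n\in J_k}\alpha_n\big(w_n-(A_n-A)e\big)\\
&-\sum_{n\in J_k}\alpha_nA_n(e_n-e).
\end{align*}
The first term has squared norm at most $(1-2\lambda h+4L^2h^2)\|e\|^2$. As $\sqrt{1+t}\leq1+t/2$, its norm is at most $(1-\lambda h+2L^2h^2)\|e\|$. The second term has norm at most $h^2(1+\|e\|)$ by \eqref{small}. The third has norm at most $2hL\Delta\leq8L^2h^2(1+\|e\|)$ by \eqref{move}. Adding these and using $11L^2h\leq\lambda/2$, we get
\begin{align*}
\|e_{n_{k+1}}\|&\leq(1-\lambda h)\|e\|+11L^2h^2(1+\|e\|)\\
&\leq(1-\lambda h/2)\|e_{n_k}\|+11L^2h^2.
\end{align*}
This holds for all large $k$, so summing a geometric series gives $\limsup_k\|e_{n_k}\|\leq22L^2h/\lambda\leq1$. Together with \eqref{move}, it follows that almost surely
\begin{align*}
\limsup_{n\to\infty}\|e_n\|\leq\big(22L^2/\lambda+8L\big)h.
\end{align*}
Letting $h\to0$ along a sequence completes the proof.
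\end{proof}

\begin{remark}
By Lemma \ref{means}, the equation $A\theta^*=b$ reads
\begin{align*}
\Phi^TD\Big(\Phi\theta^*-\frac{r_\pi+\g P\Phi\theta^*}{1+\eta}\Big)=0.
\end{align*}
Thus $\Phi\theta^*$ is the fixed point of the projected, perturbed Bellman operator identified in \cite[Section V]{dkb}.
\end{remark}

\section{About the Assumptions}
The proofs above are complete. The following remarks explain when A3 holds and how A3 and A4 can be relaxed.

\begin{remark}[Aperiodic chains]
The law of a finite, irreducible and aperiodic Markov chain converges geometrically fast to its stationary distribution, from every initial state \cite[Theorem 4.9]{lp}. For $l\geq1$ we have $\E[f(X_l)\mid X_0]=\E[g(s_l)\mid X_0]$, where $g(i)=\E[f(X_0)\mid s_0=i]$ has mean zero under $d$. Hence A3 follows from A1 whenever the state chain under $\mu$ is aperiodic.
\end{remark}

\begin{remark}[Periodic chains]
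A3 cannot simply be deleted. Take one action, two states that alternate, and $\Phi=I$. If $\alpha_n=1/(n+1)$ for even $n$ and $\alpha_n=0$ for odd $n$, then one coordinate of $\theta_n$ never moves.

However, A3 is unnecessary if $\alpha_n$ is nonincreasing. Only the bound $\E[Z_k^2]\leq C\sum_{n\in J_k}\alpha_n^2$ in \eqref{var} has to be checked. Let $Q$ be the transition matrix of $X_n$. Its stationary distribution is unique and $f$ has mean zero, so $f=(I-Q)u$ for some $u$. The sums $\sum_{l=0}^tQ^lf$ telescope and are bounded by $2\|u\|_\infty$. Summation by parts then bounds $\sum_{l=0}^t\alpha_{n+l}Q^lf$ by $2\|u\|_\infty\alpha_n$. Now
\begin{align*}
Z_k^2\leq2\sum_{n\in J_k}\alpha_nf(X_n)\sum_{m\in J_k,\,m\geq n}\alpha_mf(X_m).
\end{align*}
Conditioning the $n$th term on $X_n$ gives the required bound with $C=4\|f\|_\infty\|u\|_\infty$.
\end{remark}

\begin{remark}[Dependent features]
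Suppose that A4 fails. Let the columns of $B$ be an orthonormal basis of the span of the vectors $\phi(i)$. Every update lies in this span, so $(I-BB^T)\theta_n$ is constant. The vector $B^T\theta_n$ follows the same algorithm with features $B^T\phi(i)$, for which A1--A4 hold. Therefore $\theta_n$ still converges almost surely, to a solution of $A\theta=b$.
\end{remark}

\section{Examples}
First, we revisit the ``$\theta\to2\theta$'' example used in \cite{dkb}. Here $\g=0.9$, $d=(1/2,1/2)$, both rows of $P$ equal $(0,1)$, and $\kappa=2$. Condition \eqref{old} requires $\eta\geq0.8$. The condition of \cite[Lemma 1]{ogb}, applied with discount factor $\g/(1+\eta)$, is $1+\eta>\g(1+\kappa)/2$ and requires $\eta>0.35$. Condition \eqref{new} already holds for $\eta\geq0.273$.

For $y=(1,2)^T$ we have $2y^TMy=5(1+\eta)-6\g$, which is negative when $\eta<0.08$. Since $\sum_jp_{ij}d_j=d_i$ here, interchanging the indices of $p$ in the definition of $\kappa$ would let \eqref{old} admit these values of $\eta$. This justifies the reading adopted in Section II.

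Second, we show that $\g\sqrt\kappa$ in \eqref{new} cannot be lowered for any $\kappa>1$. Let $S=U=\{0,\ldots,N\}$, and let action $a$ always lead to state $a$. The behavior policy picks $a$ with probability $c\kappa^{-a}$, where $c$ is a normalizing constant, so $d_i=c\kappa^{-i}$. In state $i$, the target policy picks $i+1$ modulo $N+1$. The ratio in \eqref{Mk} equals $\kappa$ for $j\geq1$ and $\kappa^{-N}$ for $j=0$, so its maximum is indeed $\kappa$. With the single feature $\phi(i)=\kappa^{i/2}$,
\begin{align*}
\Phi^TM\Phi=c\Big((1+\eta)(N+1)-\g N\sqrt\kappa-\g\kappa^{-N/2}\Big).
\end{align*}
If $1+\eta<\g\sqrt\kappa$, this is negative for large $N$, and neither $M$ nor $A$ is positive definite.

\section{Conclusions and Future Work}
We have derived the main theorem of \cite{dkb} from the Cauchy--Schwarz inequality, and the convergence of the algorithm from a variance bound on blocks of iterations. The proof also gives the threshold $\eta>\g\sqrt\kappa-1$. This answers the request in \cite{dkb} for a tight bound, as far as positive definiteness is to be guaranteed from $\g$ and $\kappa$ alone. A particular MDP with particular features may need a smaller penalty.

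Our argument uses a uniform bound on $A_n$. Off-policy eligibility traces can be unbounded, and it would be interesting to find an equally short proof that covers them.

\end{document}
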